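\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Zero-Shot Safety for Noiseless Cascade Systems\\ from Integral Bounds on the Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a policy that is safe on a reduced-order model remains safe on a cascade system without process noise. Total variation arguments do not apply to such systems, and singular perturbation bounds depend on the worst-case gain of the policy. We show that integral bounds can replace the worst-case gain. We assume a smooth continuous-time plant, a contracting inner loop with time constant $\eps$, an initial outer state with bounded density, and a deterministic, locally Lipschitz policy that is safe with margin $r$ on the reduced-order model. If the divergence of the reduced closed loop is bounded below, then over a finite horizon and for $\eps\ll r$, deployment adds a failure probability of order at most $\|D\pi\|_{L^p}^p/\log^p(r/\eps)$. This holds for every $p>1$ and in every dimension. A more general bound uses no pointwise estimate on the policy's derivatives, allows an infinite horizon, and also certifies the variation of the deployed reference. Examples show that the rate is optimal, that the result fails for $p=1$ or without control of the divergence, and that a tracking guarantee on the inner loop does not imply it.
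\end{abstract}

\section{Introduction}

Reinforcement learning (RL) policies for robots are often trained on a model that omits the fast inner dynamics. The policy commands an attitude or a force, the simulator applies it at once, and on the real system a low-level controller tracks the command. Constrained RL can bound the probability of failure in the simulator \cite{paternain}. The question is what this bound says about the full-order system.

Rabiei, Mishra and Paternain \cite{source}, building on \cite{acc}, answer it for cascade systems whose outer transition kernel is Lipschitz in total variation. They bound the loss of safety in terms of the tracking quality and the variation of the deployed reference, and they leave the certification of that variation open. Their hypothesis on the kernel requires noise, since distinct point masses are at total variation distance one. It therefore excludes deterministic simulators with random resets, including the quadrotor model on which \cite{source} is evaluated.

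Guarantees for deterministic systems rest on pointwise conditions. Layered barrier methods \cite{molnar,cohen,bousias,ames} need barrier and tracking inequalities at every state of a region. Tikhonov's theorem \cite[Ch.~11]{khalil} and its counterpart for safety \cite{digregorio} (see also \cite{digregorio2}) give a bandwidth threshold that depends on the Lipschitz constant of the feedback. For a neural policy this constant is hard to compute, and a tiny set of states can make it huge. What training can control is an average, such as a mean-square gradient penalty \cite{lcp} or the sampled violation of a stability certificate \cite{boffi}. We ask whether such averages certify zero-shot safety.

The difficulty is that the inner loop could steer most trajectories into the small set where the policy is steep. The theory of Sobolev vector fields \cite{dl,cdl} compares two flows when \emph{both} are known not to concentrate mass. One can dispense with this for one of the flows when the integrability exponent $p$ exceeds the dimension \cite{cc}, but not when it is below the dimension \cite{bcd}. A cascade offers no such bound a priori. Its flow contracts volume at a rate of order $1/\eps$, and its outer state can focus, as inertial particles do in a fluid \cite{maxey,falkovich}.

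We prove that an $L^p$ bound with $p>1$, together with control of the divergence, prevents this focusing outside an event of small probability. For smooth plants, contracting inner loops and bounded initial densities, we (i) transfer a reduced-order certificate with a margin, paying only integrals of the policy's excess gain, expansion and compression; (ii) obtain a bound on the deployed reference variation as a conclusion; and (iii) show that the resulting finite-horizon rate and the range $p>1$ are optimal. The use of maximal functions along trajectories follows Crippa and De~Lellis \cite{cdl}. A Riccati equation for focusing appears in \cite{falkovich}, and injectivity and Jacobian bounds are used in \cite{cortopassi} for Euler steps of a mollified field. To our knowledge, no Tikhonov theorem was previously known with constants that depend on the feedback only through such integrals.

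Section~\ref{sec:problem} describes the system and Section~\ref{sec:reduced} the reduced-order certificate. Section~\ref{sec:main} states the results, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:quad} treats the quadrotor and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

Let $S_t\in\R^n$ be the outer state and $X_t\in\R^m$ the inner state. The action $U_t$ collects the outer input and the inner reference, and lies in a compact convex set $\mathcal U$. A policy is a locally Lipschitz map $\pi:\R^n\to\mathcal U$, such as a ReLU network with a clipped output. With the low-level controller in place, the full-order system is
\begin{equation}\label{eq:full}
\begin{aligned}
\dot S_t&=f(S_t,U_t,X_t)+W_t,\qquad U_t=\pi(S_t),\\
\eps\dot X_t&=F(X_t,U_t).
\end{aligned}
\end{equation}
Here $1/\eps$ is the inner-loop bandwidth and $W$ is a measurable disturbance, which may be zero. We write $|\cdot|$ for Euclidean and operator norms, $f_s,F_x,\dots$ for partial derivatives, and $B(s,r)$ for a closed ball.

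\begin{assumption}\label{as:smooth}
The maps $f$ and $F$ are $C^2$ with bounded first and second derivatives. The quantities $|f|$, $|W_t|$ and $|X_0|$ are bounded by a constant.
\end{assumption}

When the safe set is bounded, these bounds matter only for outer states near it, since $f$ can be cut off elsewhere.

\begin{assumption}\label{as:contract}
For all $x,v\in\R^m$ and $u\in\mathcal U$, we have $v^\top F_x(x,u)v\le-|v|^2$.
\end{assumption}

Every stable linear inner loop has this property after a linear change of inner coordinates and a rescaling of $\eps$. The assumption gives a unique equilibrium $h(u)$ of $F(\cdot,u)$, with $Dh=-F_x^{-1}F_u$ and $|F_x^{-1}|\le1$. The tracking error $e_t=X_t-h(U_t)$ then satisfies
\begin{equation}\label{eq:iss}
\frac{d}{dt}|e_t|\le-\frac{|e_t|}{\eps}+\Big|\frac{d}{dt}h(U_t)\Big|,
\end{equation}
which is a continuous-time form of the tracking assumption in \cite{source}. The only randomness we need is in the initial condition.

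\begin{assumption}\label{as:density}
Given $(X_0,W)$, the state $S_0$ has a density bounded by $\rho$.
\end{assumption}

For a safe set $\mathcal S_{\mathrm{safe}}\subset\R^n$ and a horizon $T\in(0,\infty]$, our goal is to bound
\[
P_{\mathrm{fail}}=\mathbb P\big(S_t\notin\mathcal S_{\mathrm{safe}}\text{ for some }t\le T\big).
\]

\section{Reduced-Order Certificate}\label{sec:reduced}

The reduced-order model assumes perfect tracking:
\begin{equation}\label{eq:reduced}
\dot{\bar S}_t=b(\bar S_t)+W_t,\quad b(s)=f\big(s,\pi(s),h(\pi(s))\big),
\end{equation}
with $\bar S_0=S_0$. A \emph{tube} is a family of sets $\Omega_t\subset\mathcal S_{\mathrm{safe}}$ such that $\{(t,s):s\in\Omega_t\}$ is open in $[0,\infty)\times\R^n$ and bounded over bounded time intervals. A fixed bounded open set $\Omega$ is the simplest example.

\begin{definition}
A policy is $(r,\delta)$-safe in a tube if
\[
\mathbb P\big(B(\bar S_t,2r)\subset\Omega_t\text{ for all }t\le T\big)\ge1-\delta.
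\]
\end{definition}

This is the usual chance constraint with a margin. Without noise some margin is necessary, because all reduced-order trajectories may approach the boundary.

We next choose nominal levels $\lambda\ge1$ for the gain of $\pi$, $\nu\in\R$ for the rate at which \eqref{eq:reduced} separates trajectories, and $\kappa\in\R$ for the rate at which it compresses volume. We also choose a slack $\theta\in(0,\lambda]$. Let $\mu(A)$ be the largest eigenvalue of $(A+A^\top)/2$. We measure the violation of these levels by
\begin{align}
g&=(|D\pi|-\lambda)_++(\mu(Db)-\nu)_+,\nonumber\\
V&=(\lambda/\theta)^{np}(g/\theta)^p+(-\dv b-\kappa)_+.\label{eq:V}
\end{align}
These functions are defined almost everywhere. They involve only the policy and the reduced-order model, so an integral of $V$ can serve as a training penalty.

\section{Transfer Guarantees}\label{sec:main}

Our main result shows that the nominal levels determine the required bandwidth. The states that violate them cost only a weighted integral of $V$.

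\begin{theorem}[Transfer from Integral Bounds]\label{thm:main}
Let $p>1$ and let Assumptions~\ref{as:smooth}--\ref{as:density} hold. There is a constant $C_0$, depending only on $p$, the dimensions, $\mathcal U$, $h$ and the bounds in Assumption~\ref{as:smooth}, with the following property. Suppose that $\pi$ is $(r,\delta)$-safe in a tube and that
\begin{equation}\label{eq:bandwidth}
C_0\lambda^2\eps^{1-1/p}\le1,\qquad
C_0\eps\lambda e^{\theta}\sum_{j=0}^{\lceil T\rceil}e^{(\nu+\theta)j}\le r.
\end{equation}
Then, with probability at least
\begin{equation}\label{eq:main}
1-\delta-C_0\rho\int_0^Te^{(\kappa+1)t}\int_{\Omega_t}V(s)\,ds\,dt,
\end{equation}
the full-order system satisfies, for all $t\le T$,
\[
S_t\in\Omega_t,\quad |S_t-\bar S_t|\le r,\quad \int_0^t|\dot U|\le C_0\lambda(1+t).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofmain}.
\end{proof}

The last inequality certifies the reference variation during deployment, with the same probability as safety. The constant $C_0$ does not depend on $T$. For a nominally contracting model, take $\nu=-2\theta$ with $\theta\le1$. Then \eqref{eq:bandwidth} holds even for $T=\infty$ once
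\[
1/\eps\ge C\max\{\lambda^{2p/(p-1)},\ \lambda/(\theta r)\}.
\]
The integral in \eqref{eq:main} is finite if, for instance, the tube eventually stays in a region where $V=0$.

Without any contraction, we obtain a bound in terms of a plain gradient penalty.

\begin{corollary}[Gradient Penalty]\label{cor}
Let $p>1$, $T<\infty$, and let Assumptions~\ref{as:smooth}--\ref{as:density} hold. There are $c_T,C_T>0$, depending only on $T$ and the same data as $C_0$, with the following property. Let $\pi$ be $(r,\delta)$-safe in a fixed set $\Omega$, let $r\le1$ and $\kappa\ge0$, and suppose $\lambda:=c_T\log(r/\eps)\ge1$. Then
\begin{multline}\label{eq:cor}
P_{\mathrm{fail}}\le\delta+C_T\rho e^{\kappa T}\int_\Omega\Big[\big(|D\pi|/\lambda-1\big)_+^p\\
+(-\dv b-\kappa)_+\Big]ds.
\end{multline}
In particular, if $\dv b\ge-\kappa$ almost everywhere in $\Omega$, then
\begin{equation}\label{eq:rate}
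P_{\mathrm{fail}}\le\delta+C_T\rho e^{\kappa T}\,\frac{\|D\pi\|_{L^p(\Omega)}^p}{\log^p(r/\eps)}.
\end{equation}
\end{corollary}

For a fixed policy and large $\kappa$, the integrand in \eqref{eq:cor} vanishes once $\eps$ is small, as Tikhonov's theorem predicts. The bound \eqref{eq:rate}, however, is uniform over policies with arbitrarily large Lipschitz constants. The next theorem describes its limits.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $p>1$ and $T=10$. Each of the following occurs as $\eps\to0$, for some plant $(f,F)$ that does not depend on $\eps$. In each case Assumptions~\ref{as:smooth}--\ref{as:density} hold uniformly, $W=0$, and the policy $\pi=\pi_\eps$ is $(r,\delta)$-safe in a uniformly bounded open set $\Omega=\mathcal S_{\mathrm{safe}}$.

\emph{(i) The rate is optimal.} We have $r=\sqrt\eps$, $\delta=0$, $\dv b=0$ and $\|D\pi\|_{L^p(\Omega)}=O(1)$, while $P_{\mathrm{fail}}\log^p(1/\eps)$ is bounded away from zero.

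\emph{(ii) The exponent one is not enough.} We have $r=1/4$, $\delta\to0$, $\dv b=0$ and $\|D\pi\|_{L^1(\Omega)}=O(1)$, while $P_{\mathrm{fail}}=1$.

\emph{(iii) The divergence cannot be ignored.} We have $r=1/4$, $\delta=0$ and $\|D\pi\|_{L^p(\Omega)}=O(1)$, while $P_{\mathrm{fail}}=1$.

\emph{(iv) Tracking is not enough.} We have $r=1/4$, $\delta\to0$, $\dv b=0$ and $\|D\pi\|_{L^p(\Omega)}=O(1)$, so that $P_{\mathrm{fail}}\to0$. Yet $P_{\mathrm{fail}}=1$ when $F$ is replaced by a smooth loop $F^\eps$ with the same map $h$ and with $\sup(|F^\eps-F|+|F^\eps_x-F_x|)=O(\eps)$.

Parts (i) and (ii) have $n=4$. Parts (iii) and (iv) hold for any $n>p+2$. In (ii) and (iv), every run has $\int_0^T|\dot U|\le2$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofsharp}.
\end{proof}

\begin{remark}
Both loops in (iv) satisfy \eqref{eq:iss} with $2\eps$ in place of $\eps$. Hence no argument that uses the inner loop only through a tracking inequality can prove Corollary~\ref{cor} in all dimensions, even if a bound on the reference variation is granted. What $F^\eps$ lacks is a uniform bound on its derivatives with respect to the action.
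\end{remark}

\section{Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{sec:proofmain}

We give each trajectory a unit budget of exposure to violations and stop it when the budget is spent. Trajectories that are still running cannot collide or concentrate. Their expected exposure is therefore small, and so few of them are stopped.

Let $K\ge1$ bound $|f+W_t|$, the first partial derivatives of $f$ and $F$, the diameter of $\mathcal U$, and $|X_0-h(u)|$ for $u\in\mathcal U$. Then $|Dh|\le K$ and
\begin{equation}\label{eq:Db}
|Db|\le K+2K^2|D\pi|.
\end{equation}
Constants $C$ depend only on the data listed in Theorem~\ref{thm:main}, and $C_0$ is chosen last. Put $\eta=\lambda\eps^{1-1/p}$. By \eqref{eq:bandwidth}, each of $\eps$, $\eta$, $\eta\lambda$ and $\eps/r$ is at most $1/C_0$.

We may assume $T<\infty$, since the infinite horizon follows by a monotone limit. Condition on $(X_0,W)$, so that trajectories are functions of the initial state $s_0$. Let $\Gamma$ be the set of $s_0$ for which $B(\bar S_t,2r)\subset\Omega_t$ for all $t\le T$. It suffices to bound, by the last term of \eqref{eq:main}, the probability that $s_0\in\Gamma$ and
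\begin{equation}\label{eq:bad}
|S_t-\bar S_t|>r\ \text{ or }\ \int_0^t|\dot U|>2K\lambda(1+t)
\end{equation}
for some $t\le T$.

We may also assume that $\pi$ is $C^1$. Indeed, mollifications $\pi_j$ take values in $\mathcal U$, and their trajectories converge uniformly on $[0,T]$. The tube is open and variation is lower semicontinuous, so an initial state in the above event for $\pi$ is in the event for $\pi_j$ for all large $j$. Moreover, $V_j\to V$ almost everywhere and boundedly on the tube. Fatou's lemma then transfers the bound to $\pi$.

Let $M$ be the centered Hardy--Littlewood maximal operator. Set $\alpha=\theta/(6K^2\lambda)$ and
\begin{align*}
\phi_t&=(4/\theta)(2/\alpha)^nM(g\mathbf 1_{\Omega_t}),\\
\psi_t&=\phi_t^p+(-\dv b-\kappa)_+\mathbf 1_{\Omega_t}.
\end{align*}
These functions are bounded and Borel on $[0,T]\times\R^n$. Since $M$ is bounded on $L^p(\R^n)$ for $p>1$ \cite[Ch.~I]{stein},
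\begin{equation}\label{eq:max}
\int_{\R^n}\psi_t\le C\int_{\Omega_t}V.
\end{equation}
The first lemma combines the standard two-point estimate used in \cite{cdl} with a one-sided variant.

\begin{lemma}[Two-Point Estimates]\label{lem:two}
Suppose that $B(s,r)$ and $B(s',r)$ lie in $\Omega_t$ and that $l=|s-s'|\le r$. Write $\phi=\phi_t(s)$ and $\phi'=\phi_t(s')$. Then $|D\pi(s)|\le\lambda(1+\phi)$ and
\begin{align}
|\pi(s)-\pi(s')|&\le\lambda(2+\phi+\phi')\,l,\label{eq:two}\\
\langle b(s)-b(s'),s-s'\rangle&\le\big(\nu+\theta+\theta\phi^p+\theta\phi'^p\big)l^2.\label{eq:one}
\end{align}
\end{lemma}
\begin{proof}
Continuity of $g$ gives $g(s)\le M(g\mathbf 1_{\Omega_t})(s)\le\lambda\phi$, which proves the first claim.

For $l>0$, let $w=(s-s')/l$, let $\xi$ be uniform in the unit ball, and put $z=s'+\frac l2(w+\alpha\xi)$. Then $s-z=\frac l2(w-\alpha\xi)$. For $v\in(0,1]$, the point $s'+v(z-s')$ is uniform in a ball of radius $v\alpha l/2$ contained in $B(s',vl)\subset\Omega_t$. The expectation of $g$ at this point is thus at most $\theta\phi'/4$. The same holds, with $\phi$, on the segment from $s$ to $z$.

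Both segments have length at most $l$. Integrating $|D\pi|\le\lambda+g$ along them and taking expectations gives \eqref{eq:two}. Next, \eqref{eq:Db} gives $|Db|\le3K^2(\lambda+g)$, so
\[
\langle Db\,(w\pm\alpha\xi),w\rangle\le\mu(Db)+\alpha|Db|\le\nu+\tfrac\theta2+2g.
\]
The same integration now yields
\[
\langle b(s)-b(s'),w\rangle\le\big(\nu+\tfrac\theta2+\tfrac\theta4(\phi+\phi')\big)l.
\]
Since $\phi\le1+\phi^p$, this implies \eqref{eq:one}.
\end{proof}

For $s_0\in\Gamma$, let $\tau$ be the largest $t\le T$ such that
\begin{equation}\label{eq:stop}
\int_0^t\!\big[\psi_v(S_v)+\psi_v(\bar S_v)\big]dv\le1,\quad \sup_{v\le t}|S_v-\bar S_v|\le r.
\end{equation}
Let $E_t=\{s_0\in\Gamma:\tau\ge t\}$, which is a Borel set. For $t\le\tau$ we have $B(S_t,r)\subset\Omega_t$, so Lemma~\ref{lem:two} applies along both trajectories.

Define $G_t=\lambda(1+\phi_t(S_t))$, so that $|D\pi(S_t)|\le G_t$ and $|\dot U_t|\le KG_t$. For a function $L$, write
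\[
(\mathcal KL)_t=\int_0^te^{-(t-v)/(2\eps)}L_v\,dv.
\]
By \eqref{eq:stop}, $\int_0^\tau\phi_v(S_v)^p\,dv\le1$. Hence, for every interval $I\subset[0,\tau]$ and every $t\le\tau$,
\begin{gather}
\int_IG\le\lambda(2|I|+1),\label{eq:G1}\\
(\mathcal KG)_t\le4\eta,\qquad\int_0^te^{-v/\eps}G_v\,dv\le4\eta.\label{eq:G2}
\end{gather}
The bounds \eqref{eq:G2} follow from H\"older's inequality. They are small because $p>1$.

\begin{lemma}[Tracking and Deviation]\label{lem:dev}
For $t\le\tau$,
\begin{equation}\label{eq:e}
|e_t|\le Ke^{-t/\eps}+4K^2\eta,\qquad|S_t-\bar S_t|\le r/2.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:iss}, $\frac d{dt}|e|\le-|e|/\eps+K^2G$. With \eqref{eq:G2} this gives the first bound. Integrating the same inequality and using \eqref{eq:G1} gives $\int_I|e|\le C\eps\lambda$ whenever $|I|\le1$.

Let $\Delta=|S-\bar S|$. Since $|\dot S-b(S)-W|\le K|e|$, inequality \eqref{eq:one} gives, almost everywhere,
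\[
\dot\Delta\le\big(\nu+\theta+\theta\psi_t(S_t)+\theta\psi_t(\bar S_t)\big)\Delta+K|e|.
\]
Gr\"onwall's inequality and \eqref{eq:stop} imply
\[
\Delta_t\le Ke^\theta\int_0^te^{(\nu+\theta)(t-v)}|e_v|\,dv.
\]
Split the integral into the pieces $j\le t-v\le j+1$. On each piece the exponential is at most $e^{(\nu+\theta)j}+e^{(\nu+\theta)(j+1)}$. By \eqref{eq:bandwidth}, $\Delta_t\le Cr/C_0\le r/2$.
\end{proof}

We next compare full-order trajectories with each other. Let $J_t=\partial S_t/\partial s_0$ and $H_t=\partial X_t/\partial s_0$, so that $J_0=I$ and $H_0=0$.

\begin{lemma}[No Collisions]\label{lem:cone}
The map $s_0\mapsto S_t$ is injective on $E_t$. On $E_t$ the matrix $J_t$ is invertible, and $R_t=H_tJ_t^{-1}$ satisfies
\begin{equation}\label{eq:R}
\eps|R_t|\le2K(\mathcal KG)_t.
\end{equation}
\end{lemma}
\begin{proof}
Take distinct $s_0,s_0'\in E_t$, and let $\Delta_s,\Delta_x,\Delta_u$ be the differences of their states and actions on $[0,t]$. Put $L=G+G'+K/r$, where $G'$ belongs to $s_0'$. Then $|\Delta_u|\le L|\Delta_s|$. This follows from \eqref{eq:two} when $|\Delta_s|\le r$, and from the diameter of $\mathcal U$ otherwise. By Assumptions~\ref{as:smooth} and~\ref{as:contract},
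\begin{equation}\label{eq:pair}
\begin{aligned}
|\dot\Delta_s|&\le K(1+L)|\Delta_s|+K|\Delta_x|,\\
\eps\tfrac d{dt}|\Delta_x|&\le-|\Delta_x|+KL|\Delta_s|.
\end{aligned}
\end{equation}

Consider $z=\eps|\Delta_x|/|\Delta_s|$, which starts at zero. On the maximal initial interval where $\Delta_s\ne0$ and $z<1/(4K)$,
\[
\dot z\le-\frac z\eps+KL+K(1+L)z+\frac{Kz^2}\eps\le-\frac z{2\eps}+2KL,
\]
where we used $K\eps\le1/4$. For $C_0$ large, \eqref{eq:G2} gives
\[
z\le2K\,\mathcal KL\le2K(8\eta+2K\eps/r)\le1/(8K).
\]
On the same interval, $\frac d{dt}\log|\Delta_s|\ge-K(1+L)-1/(4\eps)$, and the right side is integrable. Neither condition defining the interval can fail, so it is all of $[0,t]$. This proves injectivity.

For $\xi\ne0$, the pair $(J\xi,H\xi)$ satisfies \eqref{eq:pair} with $L=G$. The same argument gives $J_t\xi\ne0$ and $\eps|H_t\xi|\le2K(\mathcal KG)_t|J_t\xi|$.
\end{proof}

\begin{lemma}[No Concentration]\label{lem:jac}
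On $E_t$ we have $\det J_t\ge e^{-(\kappa+1)t-2}$.
\end{lemma}
\begin{proof}
Evaluate derivatives of $f$ and $F$ along the full-order trajectory, and let $A=f_s+f_uD\pi+f_xR$. The variational equations give $\dot J=AJ$ and
\[
\eps\dot R=F_xR+F_uD\pi-\eps RA.
\]
Multiply the last equation by $Q=f_xF_x^{-1}$ and solve for $f_xR$. This yields
\begin{equation}\label{eq:A}
A=f_s+(f_u-QF_u)D\pi+\eps Q(\dot R+RA).
\end{equation}

The coefficients $f_s$, $f_u-QF_u$ and $Q$ are bounded and Lipschitz. At $x=h(u)$, the first two terms of \eqref{eq:A} add up to $Db$. Along the trajectory, their sum therefore differs from $Db(S)$ by at most $C|e|G$. Also, $|A|\le C(G+|R|)$. Since $\eps|\dot X|\le K|e|$, we have $\eps|\dot Q|\le C(\eps G+|e|)$.

Now apply $\frac d{dt}\log\det J=\tr A$ and integrate $\eps\tr(Q\dot R)$ by parts, using $R_0=0$. We obtain
\begin{multline}\label{eq:logdet}
\Big|\log\det J_t-\int_0^t\dv b(S_v)\,dv\Big|\\
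\le C\eps|R_t|+C\int_0^t(|e|+\eps|R|)(G+|R|)\,dv.
\end{multline}
By \eqref{eq:G2}, \eqref{eq:e} and \eqref{eq:R}, we have $\eps|R_v|\le8K\eta$ and $|e_v|+\eps|R_v|\le Ke^{-v/\eps}+C\eta$. Applying Fubini's theorem to \eqref{eq:R} gives
\[
\int_0^t|R|\le4K\int_0^tG,\qquad\int_0^te^{-v/\eps}|R_v|\,dv\le8K\eta.
\]
With \eqref{eq:G1} and \eqref{eq:G2}, the right side of \eqref{eq:logdet} is at most $C\eta\lambda(1+t)\le1+t$. Finally, \eqref{eq:stop} gives $\int_0^t\dv b(S_v)\,dv\ge-\kappa t-1$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}.}
By Lemmas~\ref{lem:cone} and~\ref{lem:jac} and the area formula for the $C^1$ map $s_0\mapsto S_t$,
\[
\mathbb E\big[\mathbf 1_{E_t}\psi_t(S_t)\big]\le\rho\,e^{(\kappa+1)t+2}\int_{\R^n}\psi_t.
\]
The same bound holds for $\bar S_t$. Indeed, the reduced flow is injective, and its Jacobian determinant on $E_t$ is at least $e^{-\kappa t-1}$ by Liouville's formula and \eqref{eq:stop}.

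If $\tau<T$, then Lemma~\ref{lem:dev} shows that the integral in \eqref{eq:stop} equals one at time $\tau$. Markov's inequality and \eqref{eq:max} give
\begin{align*}
\mathbb P(\Gamma,\ \tau<T)&\le\int_0^T\mathbb E\big[\mathbf 1_{E_t}\big(\psi_t(S_t)+\psi_t(\bar S_t)\big)\big]dt\\
&\le C\rho\int_0^Te^{(\kappa+1)t}\int_{\Omega_t}V\,ds\,dt.
\end{align*}
If $\tau=T$, then \eqref{eq:stop} and \eqref{eq:G1} rule out \eqref{eq:bad}. Averaging over $(X_0,W)$ completes the proof. \hfill\QED

\emph{Proof of Corollary~\ref{cor}.}
Take $\theta=\lambda$ and $\nu=3K^2\lambda$. By \eqref{eq:Db}, $g\le(1+2K^2)(|D\pi|-\lambda)_+$, so \eqref{eq:main} gives \eqref{eq:cor} once \eqref{eq:bandwidth} is checked. Since $\lambda\ge1$, the left side of the second condition in \eqref{eq:bandwidth} is at most $\eps e^{C'\lambda}$, with $C'$ depending also on $T$. That condition thus holds if $c_T\le1/C'$. The first condition holds for small $c_T$, because $\eps^{1-1/p}\log^2(1/\eps)$ is bounded on $(0,1)$. Enlarging $C_T$ gives \eqref{eq:rate}. \hfill\QED

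\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:proofsharp}

All four examples use the outer state $s=(c,y,z)\in\R\times\R^d\times\R$, the inner state $x=(x_y,x_z)$, and an action $(a,x^\star)$ in the ball of radius $3$. The plant is
\[
\dot c=1,\quad\dot y=a+x_y,\quad\dot z=x_z,\quad\eps\dot x=x^\star-x,
\]
with $X_0=0$. The inner state stays bounded, so a cutoff gives Assumption~\ref{as:smooth}. Initial states lie in $[0,1]^n$. Except in (i), we take
\[
\Omega=(-1,12)\times(-20,20)^d\times(-1,2).
\]
Note that $z+\eps x_z$ has derivative $x_z^\star$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Throughout, $\eps$ is small and constants do not depend on it.

\emph{Part (i).}
The policy mixes the state and then unmixes it, and the lag spoils the reversal. We use the following consequence of \cite[Thm.~1.1]{bcg}. There are compositions $\Psi_N$ of $N$ pairs of horizontal and vertical sinusoidal shears of the torus $\mathbb T^2$, with a fixed amplitude, and constants $C,\gamma>0$, such that
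\begin{equation}\label{eq:mix}
\Big|\int\varphi\,(\zeta\circ\Psi_N)\Big|\le Ce^{-\gamma N}\|\varphi\|_{H^1}\|\zeta\|_{H^1}
\end{equation}
for all mean-zero $\varphi,\zeta$. We normalize the torus to have measure one. Giving each shear a smooth time profile makes $\Psi_N$ the time-$N$ flow of a divergence-free field $Z(t,y)$. This field vanishes for $t\notin[0,N]$ and is bounded in $C^1$ uniformly in $N$.

Fix smooth nonzero functions $\varphi_0,\varphi_1:\mathbb T^2\to[0,1]$ with disjoint supports $\mathcal A_0,\mathcal A_1$, and let $N=\lceil(2/\gamma)\log(1/\eps)\rceil$. Let $\zeta$ be a mollification of $\varphi_1\circ\Psi_N^{-1}$ at scale $\eps$, so that $\|\zeta\|_{H^1}\le C/\eps$. By \eqref{eq:mix},
\[
\int\varphi_0\,(\zeta\circ\Psi_N)=\int\varphi_0\int\varphi_1+O(\eps).
\]
The left side is an average over translations of length at most $\eps$. Hence there is $\xi$ with $|\xi|\le\eps$ for which the set
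\begin{equation}\label{eq:echo}
\big\{y\in\mathcal A_0:\Psi_N^{-1}(\Psi_N(y)+\xi)\in\mathcal A_1\big\}
\end{equation}
has measure bounded away from zero.

Take $d=2$ and $q=\eps^{1/4}$, and extend all objects on the torus periodically. Let $\omega$ be a smooth cutoff equal to $1$ on $[0,1]$ and supported in $[-1,2]$. Define $x_z^\star=0$ and
\begin{align*}
x_y^\star&=-(q\xi/\eps)\,(\chi+\eps\chi')(c-2),\\
a&=-x_y^\star+Nq\,\omega(N^pz)\big[Z(N(c-1),y/q)\\
&\hspace{33mm}-Z(N(4-c),y/q)\big].
\end{align*}
Then $\dv b=0$. The gradient of $\pi$ is $O(N)$ on a slab of width $3N^{-p}$ and $O(q)$ elsewhere, so its $L^p$ norm is bounded. Remove $\{c\ge5,\ y/q\in\mathcal A_1\}$ from $\Omega$, and let $S_0$ be uniform on $\{s\in[0,1]^4:y/q\in\mathcal A_0\}$.

In the reduced model, the motion for $c\in[3,4]$ reverses the motion for $c\in[1,2]$. Thus $y$ returns to its initial value. Since $q\gg r=\sqrt\eps$, we have $\delta=0$. In the full model, $x_y=-(q\xi/\eps)\chi(c-2)$ exactly, so $y$ is also translated by $q\xi$ while $c\in[2,3]$. A run therefore fails whenever $z_0\in[0,N^{-p}]$ and $y_0/q$ lies in \eqref{eq:echo}. This has probability at least a constant times $N^{-p}$.

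\emph{A lens and a family of jets.}
Parts (ii) and (iv) share two ingredients. Let $k=\chi'+\chi-\chi^2$, which is supported in $[0,1]$. The function $Y(t)=\exp(-\int_0^t\chi)$ solves
\begin{equation}\label{eq:lens}
Y''+Y'+kY=0,\quad Y(0)=1,\quad Y'(0)=0,
\end{equation}
and satisfies $0<Y(t)\le\min\{1,e^{1-t}\}$. Thus a finite pulse of linear feedback, passed through the lag, sends all initial positions to a single point.

Let $q=\eps^2$. Let $\sigma$ be smooth and $1$-periodic with $\sigma(t)=t$ for $|t|\le1/4$, and apply $\sigma_q(t)=q\sigma(t/q)$ to vectors componentwise. Let $j_0:\R^d\to[0,1]$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For an exponent $1\le\bar p<d$, fix $\ell>2d/(d-\bar p)$ and put
\[
j(y)=\sum_{i\in\mathbb Z^d}j_0\big((y-qi)/\eps^\ell\big).
\]
On bounded sets, $\int|Dj|^{\bar p}=O(\eps^{\ell(d-\bar p)-2d})\to0$, and the volume of the support of $j$ tends to zero.

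In both parts, $S_0$ is uniform on the points of $[0,1]^n$ whose coordinates $(y,z)$ are within $q/C_1$ of $q\mathbb Z^{d+1}$. Here $C_1$ is a large constant, so the density is bounded.

\emph{Part (ii).}
Take $d=2$ and $\bar p=1$. The field $v$ with components
\[
v_y=-\sigma_q(y)\sigma_q'(z),\quad v_z=\sigma_q(z)\big(\sigma_q'(y_1)+\sigma_q'(y_2)\big)
\]
is divergence-free, with $|v|\le Cq$ and $|Dv|\le C$. Set $a=0$ and
\[
x^\star=\eps^{-1}k\big((c-1)/\eps\big)\,v(y,z)+\big(0,\chi(c-2)j(y)\big).
\]
Then $\dv b=0$. The first term has gradient $O(1/\eps)$ on a slab of width $\eps$, so $\|D\pi\|_{L^1(\Omega)}=O(1)$.

In the reduced model, the first term moves $(y,z)$ by $O(q)$, and $y$ is constant afterwards. The flow preserves volume, so $y$ then lies in the support of $j$ with vanishing probability. Hence $\delta\to0$.

In the full model, use coordinates centered at the nearest lattice point and the time variable $(c-1)/\eps$. Near that point $v=(-y,2z)$, so while $c\le2$,
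\[
y''+y'+ky=0,\qquad z''+z'-2kz=0.
\]
During the pulse $z$ grows by a bounded factor, so these equations remain valid if $C_1$ is large. After the pulse, $y''+y'=0$ regardless of $z$. By \eqref{eq:lens}, $|y|\le qe^{1-1/\eps}\le\eps^\ell$ for $c\ge2$. Therefore $x_z^\star=1$ for $c\ge3$, and $z$ exceeds $2$ before time $T$. The variation of the action is $1+O(\eps)$.

\emph{Part (iii).}
Take $d>p$, and let $S_0$ be uniform on the points of $[0,1]^n$ with $|y|\le1$. Fix a unit vector $w\in\R^d$, put $I(c)=\int_4^c\chi(t-4)\,dt$, and define
\begin{align*}
a&=-\big(1-\chi(c-3)\big)\,y/\max\{|y|,\eps^2\},\\
x_y^\star&=\chi(c-4)\,w,\\
x_z^\star&=\chi(c-6)\,j_0\Big(\frac{y-(I(c)-\eps)w}{2\eps^2}\Big).
\end{align*}
We have $|Da|\le C(1+1/|y|)$ and $\int_\Omega|Dx_z^\star|^p=O(\eps^{2(d-p)})$. Thus $\|D\pi\|_{L^p(\Omega)}=O(1)$.

At $c=4$, both models are at the same point $y_*$, with $|y_*|\le\eps^2$. Afterwards the reduced model has $y=y_*+I(c)w$, so $x_z^\star=0$ and $\delta=0$. The full model has $y=y_*+I(c)w-\eps x_y$, with $|x_y-w|\le e^{-1/\eps}\le\eps$ for $c\ge6$. Hence $x_z^\star=1$ for $c\ge7$, and $z_T\ge3-\eps>2$.

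\emph{Part (iv).}
Take $d>\bar p=p$. Add an inner state with $\eps\dot x_o=-x_o$ and $x_o(0)=1$, and an action $u_o\in\R^d$ on which neither $f$ nor $F$ depends. Use the policy
\[
a=x_y^\star=0,\quad x_z^\star=\chi(c-2)j(y),\quad u_o=\sigma_q(y).
\]
Then $\dv b=0$ and $\|D\pi\|_{L^p(\Omega)}=O(1)$. In the reduced model $y$ is constant, so $\delta\to0$. Corollary~\ref{cor} gives $P_{\mathrm{fail}}\to0$ under $F$.

Let $\beta(t)=k(-\log t)$ for $t>0$ and $\beta(t)=0$ otherwise. Obtain $F^\eps$ by adding $-\eps^{-1}\beta(x_o)\sigma_q(u_o)$ to the $x_y$ component of $F$. This term and its $x$-derivative are $O(q/\eps)=O(\eps)$. The term vanishes at $x_o=0$, so $h$ is unchanged.

Along a run, $\beta(x_o)=k(t/\eps)$. In the time variable $t/\eps$, the displacement of $y$ from the nearest lattice point therefore solves the differential equation in \eqref{eq:lens}. As in (ii), $j(y)=1$ for $c\ge2$, every run fails, and the variation of the action is $1+O(q)$. \hfill\QED

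\section{Quadrotor Example}\label{sec:quad}

Consider the planar quadrotor of \cite{source} in continuous time. With position $y\in\R^2$, thrust per unit mass $a$, pitch $\vartheta$ and gravity $g_0$,
\[
\ddot y=a(\sin\vartheta,\cos\vartheta)-(0,g_0).
\]
The attitude loop is a proportional-derivative law with natural frequency $\omega_n$, damping ratio $\zeta>0$, and a filtered estimate of the reference rate. We scale the filter time constant as $t_f/\omega_n$, with $t_f>0$ fixed. Set $\eps=1/\omega_n$, $x_1=\vartheta$ and $x_2=\eps\dot\vartheta$, and let $x_3$ be the filter state. Then
\begin{gather*}
\eps\dot x_1=x_2,\qquad\eps\dot x_3=(\vartheta^\star-x_3)/t_f,\\
\eps\dot x_2=\vartheta^\star-x_1-2\zeta\big(x_2-(\vartheta^\star-x_3)/t_f\big).
\end{gather*}
This linear system is stable, so Assumption~\ref{as:contract} holds in suitable coordinates. Assumption~\ref{as:smooth} holds after cutting off the velocity outside a bounded set $\Omega$. Theorem~\ref{thm:main} thus applies to any locally Lipschitz policy on $s=(y,\dot y)$. Here $-\dv b$ is the trace of the velocity damping that the policy applies.

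The policy architecture can control this term. Let the commanded acceleration be $\operatorname{sat}(\mathcal N(y)-k_v\dot y)$, where $\mathcal N$ is a network, $k_v>0$, and each component is saturated at $\pm g_0/2$. Choose $(a,\vartheta^\star)$ to produce this acceleration. For all network weights, $\dv b\ge-2k_v$ and $|D\pi|\le C(k_v+|D\mathcal N|)$.

Suppose that the initial position and velocity satisfy Assumption~\ref{as:density} and that the policy is $(r,\delta)$-safe in $\Omega$, with $r\le1$ and $T<\infty$. Once $r\omega_n$ exceeds a constant, Corollary~\ref{cor} with $p=2$ gives
\[
P_{\mathrm{fail}}\le\delta+\frac{C_T\rho e^{2k_vT}}{\log^2(r\omega_n)}\int_\Omega\big(k_v+|D\mathcal N|\big)^2ds.
\]
Neither constant depends on the network. Beyond the reduced-order certificate, only its mean-square gradient enters the guarantee.

\section{Conclusion}\label{sec:conclusion}

For smooth cascades with a contracting inner loop, a bounded initial density allows a safety certificate with a margin to be transferred without process noise. The loss is bounded by integrals computed on the reduced-order model, and the same event carries a bound on the deployed reference variation. The key property is that the inner loop does not concentrate trajectories, and good tracking alone does not ensure it.

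The results concern deterministic policies in continuous time with bounded disturbances, so they complement the stochastic guarantee of \cite{source}. The constants depend on the dimension and have not been optimized. Since the logarithmic rate is optimal for a plain gradient penalty, useful numerical bounds will likely require a small nominal expansion rate in Theorem~\ref{thm:main}. Extending the guarantee to sampled and randomized policies remains open.

\end{document}
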